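# Learnability of Terminating Term Rewrite Systems from Positive Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krishna Rao proved that linear-bounded term rewriting systems with at most $m$ rules of size at most $k$ are inferable from positive examples, and asked for an inferable class that also has the power of simple flat systems. We show that one machine infers both classes together with *all terminating* constructor systems with at most $m$ rules whose right-hand sides are bounded by a fixed recursive function of their left-hand sides. There is no absolute bound on the size of rules, and no bound on outputs, intermediate terms or running time. This is a case of an exact characterization of the sets of rules from which inference is possible, proved both for full rewriting and for call by value.

## 1 Introduction

Positive examples never contradict a conjecture that is too general. Gold [6] showed that this rules out the inference of many natural classes, and Angluin [1] characterized the indexed families of recursive concepts for which it does not. For programs, the standard tool is Shinohara's theorem on bounded finite thickness [15]. Applying it requires a uniform decision procedure for membership and a finite bound on the concepts defined by minimal programs explaining a sample. Both are usually obtained by limiting how terms grow in a computation. For logic programs, liberal conditions of this kind were given by Martin and Sharma [11] and by Krishna Rao [8], whose class allows non-linear outputs. Papazov and Flammarion [13] infer general programs when a time bound is known or observed.

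For term rewriting systems (TRSs), the strongest results known to us concern simple flat systems [7] and linear-bounded systems [9]; see also [10]. The first class forbids nested calls. The second forbids growth of the measured arguments, and its inference theorem bounds both the number and the size of the rules. Finding an inferable class with the power of both is the open problem of [9].

We show that limits on growth are unnecessary. It is enough that each input leads to finitely many different calls. Every terminating system has this property, which we name *call-finiteness*. What matters about the rules is their *visible part*, the part that examples can reveal. If each visible part belongs to only finitely many permitted rules, the call-finite systems with at most $m$ rules are inferable (Theorem 2). This extends the theorems of [7, 9] and solves the open problem (Corollary 1). The condition on visible parts is also necessary, once functions may be renamed and finitely many rules added (Theorem 3).

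These classes need not have bounded finite thickness, and need not lie in any indexed family of recursive concepts. At this generality the conjectures must sometimes leave the class (Theorem 4), and for full rewriting ours use auxiliary function symbols. On recursively enumerable subclasses, including those of [7, 9], they can be kept inside the subclass.

Section 2 fixes terminology. Sections 3 and 4 introduce call-finite systems and their properties, Section 5 gives the inference machine, and Section 6 shows its limits. Section 7 compares the result with earlier ones.

## 2 Preliminaries

The signature $\Sigma$ is finite and is partitioned into *defined symbols* and *constructors*. A *constructor term* contains no defined symbol, but may contain variables. A *level 1 term* is a defined symbol applied to constructor terms. We write $|t|$ for the number of symbol occurrences in $t$, $\mathrm{ht}(t)$ for its height (leaves have height 0), and $\bar n$ for the numeral $\mathtt s^n(\mathtt 0)$.

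A *rule* $l\to r$ has a level 1 term $l$ containing all variables of $r$. Its size is $|l|+|r|$, and it is a *fact* if $r$ is a constructor term. Rules are identified up to renaming of variables. A *system* is a finite set of rules. We assume neither linearity nor confluence.

**Definition 1** Under *full rewriting*, $C[l\sigma]\Rightarrow_R C[r\sigma]$ for every rule $l\to r$ of $R$, context $C$ and substitution $\sigma$. Under *call by value*, $l\sigma$ must in addition be a level 1 term. For either strategy, the *concept* defined by $R$ is
$$\Phi(R)=\{(s,t)\mid s \text{ is a level 1 term over }\Sigma,\ t\text{ is a constructor term},\ s\Rightarrow_R^* t\}.$$
A constructor term reachable from a term is a *value* of that term.

We write $\Phi_{\rm full}$ and $\Phi_{\rm val}$ when the strategy matters; $\Phi_{\rm full}$ is the semantics of [9]. Statements that name no strategy hold for each of the two.

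**Definition 2** A *presentation* of a nonempty concept $\Gamma$ is an infinite sequence listing exactly its elements, the *examples*. An algorithm *infers* $\Gamma$ if, on every presentation, its conjectures converge to one system $G$ with $\Phi(G)=\Gamma$. A class of systems is *inferable from positive data* if one algorithm infers all the nonempty concepts they define.

A conjecture may contain *auxiliary* defined symbols outside $\Sigma$. We say explicitly when these are not needed. Following [12], a machine is *confident* if it makes a conjecture on every finite sequence and converges on every infinite sequence.

Our non-inferability proofs use the following necessary condition.

**Theorem 1** (Angluin [1]) *If $\Gamma_n\subsetneq\Gamma$ for all $n$, and every finite subset of $\Gamma$ lies in some $\Gamma_n$, then no machine infers $\Gamma$ and all the $\Gamma_n$.*

## 3 Call-finite Term Rewriting Systems

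**Definition 3** A *call* of a term is a subterm whose root is a defined symbol. The *cap* of $t$, written $\mathrm{cap}(t)$, is obtained by replacing each maximal call with a hole $\square$ of size 1. The *nesting depth* of $t$ is the largest number of defined symbols on a path of $t$.

**Definition 4** For a level 1 term $s$, let $N_R(s)$ be the supremum of the sizes of the calls in terms reachable from $s$ by $R$. The system $R$ is *call-finite* if $N_R(s)<\infty$ for every $s$.

This weakens quasi-termination [4], since infinitely many terms may be reachable. Subsets of call-finite systems are call-finite. So are terminating systems, by König's lemma.

**Definition 5** Under call by value, the *visible part* of $\rho: l\to r$ is $(l,\mathrm{cap}(r))$. Under full rewriting, it is $(l,r)$ if $\rho$ is a fact and $(l,\square)$ otherwise. The sum of the sizes of its two components is denoted $\|\rho\|$. A set $E$ of rules is *locally finite* if for each $n$ only finitely many $\rho\in E$ have $\|\rho\|\le n$.

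Equivalently, no visible part is shared by infinitely many rules of $E$.

**Example 1** Let $h$ be a recursive function. The facts together with the rules satisfying $|r|\le h(|l|)$ form a decidable set $E_h$, locally finite for both strategies. Under call by value, the weaker condition $|r|\le h(|l|+|\mathrm{cap}(r)|)$ suffices. ◇

**Example 2** In a simple flat system [7], defined symbols are not nested, and no call on the right of a rule exceeds the left-hand side in parametric size. So every call reachable from a level 1 term $s$ is a level 1 term with at most as many non-constant constructors as $s$. Hence the system is call-finite and $\Phi_{\rm full}=\Phi_{\rm val}$ for it. The simple flat rules form a decidable set. It is locally finite for call by value, because the cap fixes the number of calls and $l$ bounds their size. ◇

**Example 3** For $n\ge1$, consider the terminating system
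$$\mathtt c\to\bar n,\qquad \mathtt f(x)\to\mathtt{le}(x,\mathtt c),\qquad \mathtt{le}(\mathtt 0,y)\to\mathtt 0,\qquad \mathtt{le}(\mathtt s(x),\mathtt s(y))\to\mathtt{le}(x,y).$$
All these systems lie in one $E_h$ and define different concepts. Each yields the example $(\mathtt f(\bar1),\mathtt 0)$, and none of their proper subsets does. Thus bounded finite thickness [15] fails. ◇

## 4 Some Properties of Call-finite Systems

We begin with an observation that applies in particular to call by value.

**Lemma 1** *Suppose $C[u]$ is reduced to a constructor term $t$ by steps that each replace a level 1 subterm. The steps can be reordered so that they first reduce $u$ to a constructor term $t'$, and then $C[t']$ to $t$.*

*Proof:* No step is possible strictly above the hole while the term in the hole contains a defined symbol. That term therefore becomes a constructor term $t'$ before any such step. The other steps made until then are at positions disjoint from the hole and can be postponed. ◇

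The next lemma gives a membership test that may diverge but never errs.

**Lemma 2** *There is an algorithm that, given $P$ and $s$, returns $N_P(s)$ if this is finite and diverges otherwise. There is also a function $\delta_P(s,t)$, partial recursive in $P,s,t$, that is defined exactly when $N_P(s)<\infty$, and then equals 1 if $(s,t)\in\Phi(P)$ and 0 if not.*

*Proof:* Every rewrite step takes place inside one maximal call. So the maximal calls of the terms reachable from $s$ form the least set that contains $s$ and, with each $u$, the maximal calls of all one-step reducts of $u$. Generate this set. As no new variables appear, the process stops exactly when $N_P(s)$ is finite, and the largest term found has size $N_P(s)$.

Rewriting never decreases the size of the cap. Every term in a derivation $s\Rightarrow_P^*t$ therefore has a cap of size at most $|t|$, and size at most $|t|\,N_P(s)$. A finite search decides whether such a derivation exists. ◇

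Now let $P\subseteq R$. Say that a level 1 term $w$ is *deficient* if $(w,v)\in\Phi(R)\setminus\Phi(P)$ for some $v$, and that such a $v$ is a *missing value* of $w$. As Example 3 shows, a small example may depend on an arbitrarily large missing rule. The main lemma says that some deficient term of bounded size reveals a missing rule, whichever of its missing values we happen to see.

**Lemma 3** *Let $P\subseteq R$ with $P$ call-finite, let $s$ be deficient, and put $n=N_P(s)$. There is a deficient $w$ with $|w|\le n$ such that, for every missing value $v$ of $w$, some $\rho\in R\setminus P$ has $\|\rho\|\le n+|v|$.*

*Proof:* Let $d(w)$ be the largest nesting depth of a term reachable from $w$ by $P$. It is at most $N_P(w)$. Among the deficient terms with $N_P(w)\le n$, which include $s$, choose $w$ with $d(w)$ least. Then $|w|\le n$.

Let $v$ be a missing value of $w$. Take an $R$-derivation of $v$ from $w$ with as few steps outside $P$ as possible, and display the first such step:
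$$w\Rightarrow_P^* C[l\sigma]\Rightarrow_R C[r\sigma]\Rightarrow_R^* v,\qquad \rho=(l\to r)\in R\setminus P.$$
We have $|l|\le|l\sigma|\le n$. If the strategy is full rewriting and $\rho$ is not a fact, then $\|\rho\|=|l|+1\le n+|v|$. If the hole of $C$ is below no defined symbol, then $|\mathrm{cap}(r)|\le|\mathrm{cap}(C[r\sigma])|\le|v|$, and again $\|\rho\|\le n+|v|$.

Suppose neither case applies. We find a deficient term $w'$ of which $l\sigma$ is an instance.

- Under full rewriting, $\rho$ is a fact, so $(l,r)\in\Phi(R)$. If $(l,r)\in\Phi(P)$, the displayed step could be replaced by $P$-steps, contrary to the choice of the derivation. Take $w'=l$ and $\theta=\sigma$.
- Under call by value, Lemma 1 lets us assume that the derivation continues by reducing $r\sigma$ to a constructor term $v'$. Then $(l\sigma,v')\in\Phi(R)$, and $(l\sigma,v')\notin\Phi(P)$ for the same reason. Take $w'=l\sigma$ and let $\theta$ be the identity.

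In both cases $w'\Rightarrow_P^*u$ implies $w\Rightarrow_P^*C[u\theta]$. Hence $N_P(w')\le N_P(w)\le n$. Since the hole is below a defined symbol, also $d(w')<d(w)$. This contradicts the choice of $w$. ◇

## 5 Inferability of Call-finite TRSs from Positive Data

Fix a strategy, a number $m$, and a recursively enumerable (r.e.) locally finite set $E$. We start the following procedure with $P=\emptyset$. All its invocations run in parallel and have access to the whole input. Each **wait** dovetails the computations of $\delta_P$ over the examples and takes the first success. It may last forever.

> **procedure** Explore($P$);
>
> 1. list $P$ as a *candidate*; **if** $|P|=m$ **then** stop;
> 2. **wait** for an example $(s,t)$ with $\delta_P(s,t)=0$; $n:=N_P(s)$;
> 3. **for** each level 1 term $w$ with $|w|\le n$, one from each renaming class, **do in parallel**
>    - **wait** for an example $(w,v)$ with $\delta_P(w,v)=0$;
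>    - enumerate $E$, and start Explore($P\cup\{\rho\}$) once for each $\rho\in E\setminus P$ with $\|\rho\|\le n+|v|$.

**Lemma 4** *On every input sequence, only finitely many candidates are listed. If the input presents $\Phi(R)$, where $R\subseteq E$ is call-finite and $|R|\le m$, then some candidate $P\subseteq R$ has $\Phi(P)=\Phi(R)$ and $\delta_P$ total.*

*Proof:* An invocation fixes at most one $n$, and at most one $v$ for each of finitely many $w$. By local finiteness it starts finitely many others. The tree of invocations has depth at most $m$, so it is finite.

For the second claim, choose a candidate $P\subseteq R$ that is maximal under inclusion among such candidates. It is call-finite, so $\delta_P$ is total. Suppose $\Phi(P)\ne\Phi(R)$. Then $|P|<m$, and step 2 finds a deficient $s$. Take $w$ from Lemma 3. Concepts are closed under renaming, so we may take $w$ to be a representative used in step 3. Its branch finds a missing value $v$, and then lists $P\cup\{\rho\}$ for some $\rho\in R\setminus P$. This contradicts maximality. ◇

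We cannot tell which candidates have total membership tests. Even so, they supply negative examples in the limit. The next lemma also applies when several runs of Explore are pooled, each candidate keeping the test $\delta_P$ for the strategy of its own run.

**Lemma 5** *From the first $j$ examples one can compute a finite set $\mathit{Neg}_j$ with the following properties. On every input there is a $j_0$ such that $\mathit{Neg}_j\subseteq \mathit{Neg}_{j+1}$ for $j\ge j_0$. If the input presents $\Gamma$ and the test of some candidate is the characteristic function of $\Gamma$, then $\bigcup_{j\ge j_0}\mathit{Neg}_j$ is the complement of $\Gamma$.*

*Proof:* A candidate $P$ is *alive* at stage $j$ if it is listed within $j$ steps, and $\delta_P$ does not return 0 within $j$ steps on any of the first $j$ examples. Fix an effective enumeration of all pairs of a level 1 term and a constructor term. Let $\mathit{Neg}_j$ consist of those among the first $j$ pairs on which the test of some live candidate returns 0 within $j$ steps.

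There are finitely many candidates, and a dead one stays dead. So from some stage $j_0$ on, the set of live candidates is constant and the sets $\mathit{Neg}_j$ increase. A candidate that stays alive rejects no element of $\Gamma$. A candidate whose test decides $\Gamma$ stays alive and rejects every other pair. ◇

Linear-bounded systems need not be call-finite (see Example 4). To include them we use the stabilizing sequences of Blum and Blum [2].

**Lemma 6** *Let $M$ be a confident machine and $K$ a finite set of systems. Some confident machine infers every concept that $M$ infers, and infers every nonempty concept defined in $K$ with its final conjecture in $K$.*

*Proof:* We add the members $G$ of $K$ one at a time. Let $L=\Phi(G)$ be nonempty. There is a finite sequence $\tau$ from $L$ such that $M(\tau\eta)=M(\tau)$ for all finite sequences $\eta$ from $L$. Otherwise we could alternately force a change of conjecture and append the next element of $L$, and $M$ would diverge.

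Put $L'=\Phi(M(\tau))$. If $L'\ne L$, fix a pair $z$ belonging to exactly one of them. On input $\eta$, the new machine outputs $G$ if the following conditions all hold, and $M(\eta)$ otherwise:

1. every member of $\tau$ occurs in $\eta$;
2. $M(\tau\eta')=M(\tau)$ for every prefix $\eta'$ of $\eta$;
3. if $L'\neq L$, then $z$ occurs in $\eta$ exactly when $z\in L$.

Each condition changes its truth value at most once, so the new machine is confident. On a presentation of $L$ it converges to $G$.

Now take a presentation of a concept $\Gamma$ inferred by $M$. If a condition fails in the limit, the final conjecture is that of $M$. Suppose all three hold in the limit. By 1, prefixing $\tau$ gives another presentation of $\Gamma$, so $\Gamma=L'$ by 2. Then 3 forces $L'=L$, and $G$ is correct. In particular, a final conjecture that was already in $K$ remains in $K$. ◇

We can now prove the main result. Its last step amalgamates finitely many programs, a familiar device in function inference [3, 5]. For call by value it instead discards rules that are false in the target, as in Shapiro's model inference [14].

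**Theorem 2** *Let $m\ge1$ and let $K$ be any finite set of systems. Let $E_{\rm full}$ and $E_{\rm val}$ be r.e. sets of rules, locally finite for full rewriting and for call by value respectively. Let $\mathcal R_{\rm full}$ and $\mathcal R_{\rm val}$ consist of their subsets with at most $m$ rules that are call-finite for the respective strategy.*

*(a) Under full rewriting, the class*
$$\mathcal R_{\rm full}\ \cup\ \{R\in\mathcal R_{\rm val}\mid \Phi_{\rm full}(R)=\Phi_{\rm val}(R)\}\ \cup\ K$$
*is inferable from positive data by a confident machine.*

*(b) Under call by value, $\mathcal R_{\rm val}\cup K$ is inferable from positive data by a confident machine that uses no auxiliary symbols.*

*(c) In either case, let $\mathcal S$ be an r.e. subclass whose members are call-finite for the strategy in question. Then $\mathcal S\cup K$ is inferable with final conjectures in $\mathcal S\cup K$.*

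*Proof:* By Lemma 6, we may assume $K=\emptyset$ in (a) and (b). Let $R$ be the target and $\Gamma$ its concept.

(a) Pool the runs of Explore for the two strategies. By Lemma 4, some candidate $P^*\subseteq R$ has a test that decides $\Gamma$. Whichever run listed it, $\Phi_{\rm full}(P^*)=\Gamma$, because
$$\Phi_{\rm val}(P^*)\subseteq\Phi_{\rm full}(P^*)\subseteq\Phi_{\rm full}(R)=\Gamma.$$

At stage $j$, let $P_1,\dots,P_p$ be, in a fixed order, the candidates listed so far that derive no pair of $\mathit{Neg}_j$ in at most $j$ steps of full rewriting. In $P_i$, rename each defined symbol $f$ to an auxiliary symbol $f_i$. Conjecture the union of these copies with the rules
$$f(x_1,\dots,x_a)\to f_i(x_1,\dots,x_a)\qquad(f\in\Sigma\text{ defined},\ 1\le i\le p).$$
A derivation from a level 1 term over $\Sigma$ first selects a copy and then stays in it. So the conjecture defines $\bigcup_i\Phi_{\rm full}(P_i)$.

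On every input, the finite set $\{P_1,\dots,P_p\}$ eventually can only shrink, so the machine is confident. On a presentation of $\Gamma$, Lemma 5 shows that its limit consists of the candidates with $\Phi_{\rm full}(P)\subseteq\Gamma$. These include $P^*$, so the final conjecture defines $\Gamma$.

(b) Run Explore for call by value, and take $P^*\subseteq R$ from Lemma 4. For a constructor term $t$, write $u\leadsto t$ if $u$ can be turned into $t$ by repeatedly replacing a subterm $w$ with $v$, where $(w,v)\in\Gamma$. A rule $l\to r$ is *sound* if $r\sigma\leadsto t$ implies $(l\sigma,t)\in\Gamma$ whenever $l\sigma$ is a level 1 term. Every rule of $R$ is sound.

At stage $j$, conjecture all rules of the candidates listed so far, except those $l\to r$ for which some $(l\sigma,t)\in \mathit{Neg}_j$ satisfies $r\sigma\leadsto t$ using only the first $j$ examples. This is decidable, since each replacement removes a defined symbol. As in (a), the machine is confident. By Lemma 5, its final conjecture $G$ consists of the sound rules of all candidates. Thus $P^*\subseteq G$ and $\Gamma\subseteq\Phi_{\rm val}(G)$.

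Conversely, we show by induction on the length of the derivation that $u\Rightarrow_G^*t$ implies $u\leadsto t$. The case of length 0 is immediate. Let the first step be $u=C[l\sigma]\Rightarrow_G C[r\sigma]$, so that $C[r\sigma]\leadsto t$ by induction. Lemma 1 gives $t'$ with $r\sigma\leadsto t'$ and $C[t']\leadsto t$. By soundness $(l\sigma,t')\in\Gamma$, and hence $u\leadsto t$. For a level 1 term $u$, this says $(u,t)\in\Gamma$.

(c) Run the machine of (a) or (b), extended to $K$ by Lemma 6. When it outputs a member of $K$, do the same. Otherwise, at stage $j$, output the first among the first $j$ members of $\mathcal S$ whose concept contains the examples seen and avoids $\mathit{Neg}_j$, or $\emptyset$ if there is none. Lemma 2 makes this test effective. If the simulated machine converges to a member of $K$, that member is correct. If not, $\Gamma$ is defined in $\mathcal S$, and by Lemma 5 we converge to the first member of $\mathcal S$ defining it. ◇

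**Corollary 1** *Let $m,k\ge1$ and let $h$ be a recursive function. Under full rewriting, one machine infers from positive data every system with at most $m$ rules that satisfies any of the following:*

1. *it is terminating, and $|r|\le h(|l|)$ for each rule $l\to r$ that is not a fact;*
2. *it is simple flat;*
3. *its rules have size at most $k$, whether or not it is linear-bounded.*

*Proof:* Apply Theorem 2(a) with the sets of Examples 1 and 2. Take for $K$ the finitely many systems of item 3. ◇

The machine need not know the defined symbols in advance, and the total number of rules need not be bounded.

**Corollary 2** *Allow a recursive infinite set of defined symbols, keeping the constructors finite. Let $E$ be an r.e. set of rules whose restriction to each finite signature is locally finite. Under call by value, the call-finite systems $R\subseteq E$ with at most $m$ rules per defined symbol are inferable from positive data. Under full rewriting, this holds for those $R$ all of whose defined symbols occur in $\Phi(R)$.*

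*Proof:* Let $D$ be the finite set of defined symbols occurring in $\Phi(R)$. In a call-by-value derivation ending in a constructor term, every defined symbol that appears is at some time the root of a level 1 redex. By Lemma 1 that redex has a value. So rules mentioning defined symbols outside $D$ can be deleted without changing the concept.

In both cases we may therefore assume that $R$ uses only the defined symbols in $D$ and has at most $m|D|$ rules. For $K=\emptyset$, the machine of Theorem 2 is obtained effectively from the signature, the bound and an enumeration of the rules. Run it for the symbols seen so far, and restart it on the whole input whenever a new symbol appears. ◇

## 6 Limits of Inferability

Neither the bound on the number of rules nor call-finiteness can be dropped from Theorem 2.

**Example 4** The terminating system $\{\mathtt g(\mathtt 0)\to\mathtt 0,\ \mathtt g(\mathtt s(x))\to\mathtt g(x)\}$ defines $\Gamma=\{(\mathtt g(\bar i),\mathtt 0)\mid i\ge0\}$. The part $\Gamma_n$ with $i\le n$ is defined by each of
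$$\{\mathtt g(\bar i)\to\mathtt 0\mid i\le n\}\qquad\text{and}\qquad\{\mathtt g(x)\to\mathtt g(\mathtt s(x)),\ \mathtt g(\bar n)\to\mathtt 0\}.$$
The first is terminating, the second has two rules, and all the rules lie in one $E_h$. Theorem 1 gives both claims.

These systems are linear-bounded for the argument filter that ignores the argument of $\mathtt g$. (Add a dummy argument if filters must be nonempty.) So the bound $k$ cannot simply be deleted from the theorem of [9]. ◇

We turn to local finiteness. For a finite signature $\Sigma'\supseteq\Sigma$, let $E[\Sigma',k]$ consist of all rules over $\Sigma'$ of size at most $k$, and all rules obtained from a rule of $E$ by replacing the root of its left-hand side with a defined symbol of $\Sigma'$ of the same arity. Thus $E$ prescribes the form of the large rules, but not the name of the function they define.

**Theorem 3** *For either strategy and any r.e. set $E$ of rules over $\Sigma$, the following are equivalent.*

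1. *$E$ is locally finite.*
2. *For all $\Sigma'$, $k$ and $m$, the call-finite systems with at most $m$ rules from $E[\Sigma',k]$ are inferable from positive data.*

*Proof:* If $E$ is locally finite, then $E[\Sigma',k]$ is r.e. and locally finite, and Theorem 2 applies.

Otherwise, infinitely many rules of $E$ share a visible part. Give them a new root symbol $\mathtt f$. We obtain distinct rules $\rho_n: l\to r_n$, none a fact, with $\mathtt f$ in no $r_n$. Add new constructors $\mathtt 0,\mathtt s$ and the new defined symbols used below. The defined symbols of $\Sigma$ are called *old*.

We construct call-finite systems $R_n$ and $R_\infty$ whose concepts satisfy the hypothesis of Theorem 1. Each uses at most one $\rho_n$ together with rules from a fixed finite set, so suitable $k$ and $m$ exist. After passing to a subsequence, one of two cases holds.

*Case 1: all $r_n$ have the same cap.* Write $r_n=C[u_{n1},\dots,u_{np}]$, showing the maximal calls. Passing to a further subsequence, for each $j$ either $u_{nj}$ is independent of $n$ or its height tends to infinity. The set $J$ of indices of the second kind is nonempty. Let $F$ consist of
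$$\begin{aligned}
&\mathtt d(x)\to\mathtt 0, && \mathtt d(c(x_1,\dots,x_a))\to\mathtt s(\mathtt d(x_i)),\\
&g(x_1,\dots,x_a)\to\mathtt 0, && g(x_1,\dots,x_a)\to\mathtt s(\mathtt d(x_i)),\\
&\mathtt{any}\to\mathtt 0, && \mathtt{any}\to\mathtt s(\mathtt{any}),
\end{aligned}$$
for all constructors $c$, old symbols $g$ and argument positions $i$. Obtain $r_\infty$ from $r_n$ by putting $\mathtt{any}$ in place of $u_{nj}$ for $j\in J$. Set $R_n=F\cup\{l\to r_n\}$, also for $n=\infty$.

Without the two rules for $\mathtt{any}$, these systems terminate by the recursive path order [4] with precedence $\mathtt f>g>\mathtt d>$ all other symbols. In derivations from level 1 terms, $\mathtt{any}$ never occurs below a defined symbol, and it leads to no other call. So all the systems are call-finite.

For a constructor term $t$, the term $\mathtt d(t)$ has the value $\bar i$ for every $i\le\mathrm{ht}(t)$. Induction on terms $u$ whose defined symbols are old now shows two things: $u$ has a value of height $\mathrm{ht}(u)$, and if $u$ is a call, it has the value $\bar i$ for every $i\le\mathrm{ht}(u)$. These derivations are by value, so they serve for both strategies. Under either strategy such a call has only numerals as values, by the form of the rules, and only finitely many, by termination.

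Hence $\Phi(R_n)\subseteq\Phi(R_\infty)$, and each element of $\Phi(R_\infty)$ lies in $\Phi(R_n)$ for all large $n$. The inclusion is strict because $l$ has infinitely many values only in $R_\infty$.

*Case 2: the heights of the caps tend to infinity.* This can happen only under full rewriting. Let $l_0$ be $l$ with all variables replaced by $\mathtt 0$. Let $F$ consist of
$$\mathtt p(x)\to\mathtt q(x,l_0),\qquad \mathtt q(\mathtt 0,y)\to\mathtt 0,\qquad \mathtt q(\mathtt s(x),c(y_1,\dots,y_a))\to\mathtt q(x,y_i),$$
for all constructors $c$ and positions $i$. Put $R_n=F\cup\{\rho_n\}$ and $R_\infty=F\cup\{\mathtt p(\mathtt s(x))\to\mathtt p(x)\}$. These terminate by the recursive path order with $\mathtt p>\mathtt f>$ all other symbols.

Old symbols have no rules, so no term with root $\mathtt f$ has a value. The examples with root $\mathtt q$ are the same in all the systems. The remaining examples are the pairs $(\mathtt p(\bar i),\mathtt 0)$, with $i\le\mathrm{ht}(\mathrm{cap}(r_n))$ for $R_n$ and with all $i$ for $R_\infty$. Theorem 1 applies again. ◇

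Finally, Theorem 2 reaches beyond indexed families, and enumerability cannot be dropped from its part (c). Recall that an *indexed family of recursive concepts* is a sequence $\Gamma_0,\Gamma_1,\dots$ with uniformly decidable membership.

**Theorem 4** *There are $\Sigma$, $m$ and a decidable locally finite set $E$ such that, for either strategy, the class $\mathcal R$ of call-finite subsets of $E$ with at most $m$ rules has the following properties.*

*(a) Every total recursive function of one argument is computed by a member of $\mathcal R$, and no indexed family of recursive concepts contains all concepts defined in $\mathcal R$.*

*(b) No machine infers $\mathcal R$ with all final conjectures in $\mathcal R$.*

*Proof:* Let $\varphi_e$ be a standard numbering of the binary partial recursive functions. Fix a register machine that computes $\varphi_e(i,x)$ in its first register when started in state $q_0$ with registers $e,i,x,0,\dots,0$. The constructors are $\mathtt 0$ and $\mathtt s$. Each state $q$ is a defined symbol, written $q(y,x,t,z;\vec r)$, where $z$ is a clock and $\vec r$ holds the registers. Let $U$ contain
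$$\begin{aligned}
\mathtt f(x)&\to\mathtt{run}(\mathtt c,x,\mathtt 0),\\
\mathtt{chk}(y,x,t,j,\mathtt s(a),b)&\to\mathtt{chk}(y,x,t,j,a,b),\\
\mathtt{chk}(y,x,t,j,\mathtt 0,\mathtt s(b))&\to\mathtt{chk}(y,x,t,j,\mathtt 0,b),\\
\mathtt{chk}(y,x,t,j,\mathtt 0,\mathtt 0)&\to q_0(y,x,t,t;\,y,j,x,\mathtt 0,\dots,\mathtt 0).
\end{aligned}$$
For each non-halting state $q$, add one or two non-overlapping rules $q(y,x,t,\mathtt s(z);\vec r)\to q'(y,x,t,z;\vec r\,')$ that execute its instruction, and the rule $q(y,x,t,\mathtt 0;\vec r)\to\mathtt{run}(y,x,\mathtt s(t))$. For the halting state add $q(y,x,t,z;\vec r)\to r_1$. For $i\in\{0,1\}$ put
$$\rho_{e,i}:\ \mathtt{run}(\bar e,x,t)\to\mathtt{chk}(\bar e,x,t,\bar i,x,t),\qquad R_{e,i}=U\cup\{\mathtt c\to\bar e,\ \rho_{e,i}\}.$$
Let $E$ be the union of all $R_{e,i}$, and let $m=|U|+2$. At most two rules other than facts share a left-hand side, so $E$ is locally finite.

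The only nested term reachable from a level 1 term has the form $\mathtt{run}(\mathtt c,b,\mathtt 0)$, and it can be rewritten only at $\mathtt c$. So the two strategies agree.

Suppose $\varphi_e(i,\cdot)$ is total. In $R_{e,i}$, a level 1 term $\mathtt{run}(a,b,b')$ gets stuck after finitely many steps unless $a=\bar e$ and $b,b'$ are numerals. The term $\mathtt{run}(\bar e,\bar x,\bar t)$ simulates the machine with increasing clocks until it returns $\overline{\varphi_e(i,x)}$. Every other level 1 term reaches a normal form or a level 1 term with root $\mathtt{run}$ in finitely many steps. So all derivations from level 1 terms are finite, and $R_{e,i}\in\mathcal R$.

(a) In $R_{e,0}$ the symbol $\mathtt f$ computes $\varphi_e(0,\cdot)$, which can be any total recursive function. Given an indexed family, choose the function that maps $x$ to 1 if $(\mathtt f(\bar x),\mathtt 0)\in\Gamma_x$ and to 0 otherwise. The resulting concept differs from every $\Gamma_x$.

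(b) Let $\Delta_e$ be the concept defined by $U$, the rule $\mathtt c\to\bar e$, and the infinitely many rules $\mathtt{run}(\bar e,\bar x,\bar t)\to\mathtt 0$. It has a presentation computable uniformly in $e$, and it equals $\Phi(R_{e,i})$ whenever $\varphi_e(i,\cdot)$ is constantly 0.

Suppose $M$ infers $\mathcal R$ with final conjectures in $\mathcal R$, and run it on this presentation. Put $j_e(n)=0$ if its latest conjecture after $n$ steps contains $\rho_{e,0}$, and $j_e(n)=1$ otherwise. By Kleene's recursion theorem there is an $e$ such that $\varphi_e(i,x)=0$ if $j_e(n)\ne i$ for some $n\ge x$, and $\varphi_e(i,x)$ is undefined otherwise.

For at least one $i\in\{0,1\}$ this function is constantly 0. So $M$ converges to some $G\in\mathcal R$ defining $\Delta_e$, and $j_e(n)$ has a limit $j$. Since $G$ must contain $\rho_{e,0}$ or $\rho_{e,1}$, it contains $\rho_{e,j}$.

Also $U\subseteq G$. Indeed, put $\bar e$ for $y$ and $\mathtt 0$ for all other variables in the left-hand side of a rule of $U$. The result has a value in $\Delta_e$, and no other rule of $E$ applies to it.

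For large $x$, however, $\varphi_e(j,x)$ is undefined. Then $G$ rewrites $\mathtt{run}(\bar e,\bar x,\mathtt 0)$ to $\mathtt{run}(\bar e,\bar x,\bar t)$ for every $t$, contradicting call-finiteness. ◇

## 7 Discussion

Termination can take the place of the growth conditions used in earlier work on inferring TRSs from positive data. The results relate to that work as follows.

1. Over a finite signature, the class in the main theorem of [9] is finite up to renaming of variables. It is contained in item 3 of Corollary 1. Item 1 adds systems with arbitrarily large rules and with outputs that grow like multiplication, exponentiation or the Ackermann function.

2. Corollary 1 also contains the simple flat systems, which answers the open problem of [9]. By Theorem 2(c), the final conjectures can be kept within the class if item 1 is restricted to systems whose termination is provable in a fixed sound, effective proof system.

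3. Example 3 and Theorem 4 show that neither bounded finite thickness nor the theory of indexed families covers these classes. Example 4 and Theorem 3 show that none of the three conditions in Theorem 2 (a bounded number of rules, call-finiteness and local finiteness) can be removed.

We make no claim about the efficiency of the inference machine.

**Open problem:** Conjectures outside the class are unavoidable by Theorem 4(b), but under call by value they need no new symbols. Can auxiliary symbols also be avoided in Theorem 2(a)?
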